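\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{cor}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{exe}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\ld}{\lambda}
\newcommand{\del}{\partial}
\newcommand{\imp}{\Rightarrow}
\newcommand{\xb}{\bar{x}}
\newcommand{\ups}{\overline{s}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\LSC}{\mathrm{LSC}}
\newcommand{\pf}{\noindent{\bf Proof.~}}
\newcommand{\finpf}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\bigbreak}

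\begin{document}
\begin{center}
{\large\sc Optimal Wijsman stability of slopes and subdifferentials}
\medskip\\
Claude. Autonomous unpublished manuscript
\end{center}

\medbreak\noindent
\textbf{Abstract.}
In the first part, we find the best possible bound for the strong slope of
$f+x^*$, with $f$ lower semicontinuous on a Banach space and $x^*$ linear,
when $f$ is perturbed in the sense of Wijsman. The case $x^*=0$ is a theorem
of Lassonde. We deduce that slice convergence can be replaced by Wijsman
convergence in the stability theorem of Geoffroy and Lassonde if and only if
the dual norm is weak$^*$ Kadec.
In the second part, we show that, in every Banach space, Fr\'echet
subgradients are Wijsman stable for the topology generated by the weak$^*$
topology and the dual norm. We prove a converse for equi-subsmooth functions
and derive a sum rule.

\medbreak\noindent
\textbf{Keywords:}
Wijsman convergence, slope, weak$^*$ Kadec norm, trustworthiness,
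subdifferential calculus.

\medbreak\noindent
\textbf{2020 Mathematics Subject Classification:}
49J52, 49J53, 49J45, 46B20.

\section{Introduction}
The strong slope \cite{DMT80} of a lower semicontinuous function $f$ is
stable at $x$ under a perturbation $(f_n)_n$ if there are points $x_n\to x$
with $f_n(x_n)\to f(x)$ and $\limsup_n|\nabla f_n|(x_n)\le|\nabla f|(x)$.
Geoffroy and Lassonde \cite{GL03} proved that \textit{slice} convergence of
$f_n$ to $f$ makes the slope of $f+x^*$ stable for every continuous linear
functional $x^*$. Lassonde \cite[Theorem 5.1]{Las18} then proved that the
weaker \textit{Wijsman} convergence is enough for $x^*=0$.
Wijsman convergence is not preserved by the addition of $x^*$, even in a
Hilbert space (Example \ref{notslice}). Accordingly, it is used in
\cite{Las18} to control the norms of subgradients, while slice convergence
is assumed to control the subgradients themselves.

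In the first part, we determine what Wijsman convergence gives for an
arbitrary $x^*$. Write $q\to_\tau p$ when $q\to p$ weak$^*$ and
$\|q\|\to\|p\|$. Our main result (Theorem \ref{main}) contains the following:
{\em In any Banach space, if $(f_n)_n$ is Wijsman convergent to $f$ and
$|\nabla(f-x^*)|(x)<\sigma$, then there are points $x_n\to x$ with
$f_n(x_n)\to f(x)$ and
$$
\limsup_n|\nabla(f_n-x^*)|(x_n)\le
\omega(x^*,\sigma):=\sup_{\|p-x^*\|<\sigma}\ \limsup_{q\to_\tau p}\|q-x^*\|.
$$
For each $x^*$ and $\sigma$, this bound is the best possible for Wijsman
convergent nets.}
Since $\omega(0,\sigma)=\sigma$, the case $x^*=0$ is Lassonde's estimate.
As a consequence (Theorem \ref{kadec}):
{\em The slopes of all the functions $f+x^*$ are stable under Wijsman
convergence if and only if the dual norm is weak$^*$ Kadec. In that case, so
are the slopes of $f+g$, for every $C^1$ function $g$ and in every equivalent
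norm.}
This covers Hilbert spaces, $L^p$ for $1<p<\infty$, and $c_0$.

The positive results need only a local, first-order form of Wijsman
convergence. For $x^*\ne0$ it involves balls that are not centered at $x$,
which cannot be avoided (Example \ref{limits}). The optimality and necessity
statements hold for sequences when the space is separable; otherwise we prove
them for nets only.

In the second part, we show that Fr\'echet subgradients are
$\tau$-stable under Wijsman convergence (Theorem \ref{subdiff}), and that for
equi-subsmooth functions this stability is equivalent to our first-order
hypothesis (Theorem \ref{converse}). We then obtain a sum rule
(Theorem \ref{sum}) without the $X^*$-decouplability assumed in \cite{Las18}.

For convex sets, Borwein and Vanderwerff \cite{BV94} proved that Wijsman and
slice convergence coincide exactly when the dual norm is weak$^*$ Kadec.
Their theorem is the model for Theorem \ref{kadec}, but that coincidence fails
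for nonconvex functions, so a different argument is needed.
Muratori and Savar\'e \cite[Theorem 3.1]{MS26} recently characterized slope
stability in metric spaces by means of generalized Moreau--Yosida
regularizations. Applying their criterion to $f_n-x^*$ requires information on
the regularizations of these differences, whereas our assumptions bear on $f_n$
alone. The convergence of slopes of convex functions is studied in
\cite{DST23,PTZ25,PTZ26}.

\medbreak
{\it Notation.}
Throughout, $X\neq\{0\}$ is a real Banach space, $B_\ld(x)$ is the closed ball
with center $x$ and radius $\ld$, and $B^*$ is the closed unit ball of the dual
$X^*$. We write $E\Subset V$ when $E$ is a finite-dimensional subspace of $V$.
The indicator and the distance function of a set $S$ are $\delta_S$ and $d_S$.
The functions $f$ and $f_n$ belong to the set $\LSC(X)$ of lower semicontinuous
(lsc) functions $X\to\R\cup\{\infty\}$. The index $n$ runs over a directed set,
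unless we speak of sequences. For $x\in\dom f$ and a function $g$, we put
$$
A_\eps(g,x):=\{y\in X : \|y-x\|<\eps,\ |g(y)-f(x)|<\eps\};
$$
the reference value is always that of the limit function $f$.
If $N$ is an equivalent norm on $X$, its dual norm is $N^*$, and the
\textit{$N$-slope} of $g$ at $y\in\dom g$ is
$$
|\nabla g|_N(y):=\limsup_{z\to y,\ z\ne y}\frac{(g(y)-g(z))^+}{N(y-z)}.
$$
The subscript is dropped for the given norm. The Fr\'echet subdifferential is
$\del_Ff(x)=\{x^* : |\nabla(f-x^*)|(x)=0\}$.

We use Ekeland's principle \cite{Eke74} in the following form. If $G$ is lsc
and bounded below on a closed subset $D$ of a Banach space, $z\in D\cap\dom G$
and $s>0$, then some $y\in D$ satisfies $G(y)+s\|y-z\|\le G(z)$ and minimizes
$G+s\|\cdot-y\|$ over $D$. We say that $y$ is obtained \textit{from $z$ with
constant $s$}.

\section{Convergences of functions}
The \textit{uniform infimum} of $f$ on a ball is
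$r_{B_\ld(x)}(f):=\sup_{\delta>0}\inf_{B_{\ld+\delta}(x)}f$.
We say that $(f_n)_n$ is \textit{Wijsman convergent} to $f$ if
\smallbreak
(i) $A_\eps(f_n,x)\ne\emptyset$ eventually, for every $x\in\dom f$ and $\eps>0$;
\smallbreak
(ii) $\liminf_n\inf_{B_\ld(x)}f_n\ge r_{B_\ld(x)}(f)$ for every $x\in X$ and
$\ld>0$.
\smallbreak\noindent
By \cite[Theorem 4.1]{Las18}, for sequences this is Wijsman convergence of the
epigraphs in $X\times\R$ with the max norm. Wijsman convergence \textit{at $x$},
in the sense of \cite{Las18}, requires (i) and (ii) only at the point $x$ and
for small $\ld$. Slice convergence at $x$ means that $(f_n+x^*)_n$ is Wijsman
convergent to $f+x^*$ at $x$ for every $x^*\in X^*$, with a common bound on
$\ld$ \cite[Theorem 3.4]{Las18}.

\begin{defn}\label{firstorder}
Let $x\in\dom f$ and let $V$ be a linear subspace of $X$. The net $(f_n)_n$
\textit{converges to $f$ to first order at $x$ along $V$} if (i) holds at $x$
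and if, for every $E\Subset V$ and $\eps>0$, there is $\rho>0$ such that
\begin{equation}\label{W1}
\liminf_n\inf_{B_\ld(x+a)}f_n\ge r_{B_\ld(x+a)}(f)-\eps(\|a\|+\ld)
\end{equation}
whenever $a\in E$, $\|a\|\le\rho$ and $0<\ld\le\rho$.
We omit `along $V$' when $V=X$. The net converges to $f$ to first order
\textit{near $x$} if it does so at every point of $A_\eps(f,x)$ for some
$\eps>0$.
\end{defn}

Wijsman convergence implies convergence to first order near every point of
$\dom f$. Wijsman convergence at $x$ implies convergence to first order at $x$
along $\{0\}$. A first-order error is also allowed in the comparison of
Moreau--Yosida regularizations in \cite{MS26}.

\begin{exe}\label{linear}
For $q\in X^*$ one has $\inf_{B_\ld(x)}q=\la q,x\ra-\ld\|q\|$. Hence a net
$(q_n)_n\subset X^*$ is Wijsman convergent to $p\in X^*$ as soon as $q_n\to p$
weak$^*$ and $\|q_n\|\to\|p\|$.
\end{exe}

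\begin{exe}\label{notslice}
Let $X=\ell^2$, with canonical basis $(e_j)_{j\ge1}$. For $x=(\xi_j)_j$ and
$n\ge2$, put
$$
f(x):=-|\xi_1|,\qquad f_n(x):=-(\xi_1^2+\xi_n^2)^{1/2}.
$$
Then $f_n(x)\to f(x)$ and
$\inf_{B_\ld(x)}f_n=f_n(x)-\ld\to f(x)-\ld=r_{B_\ld(x)}(f)$, so $(f_n)_n$ is
Wijsman convergent to $f$. If $0<\ld<\xi_1$, then $r_{B_\ld(x)}(f+e_1)=0$,
whereas
$$
(f_n+e_1)(x+\ld e_n)\to\xi_1-(\xi_1^2+\ld^2)^{1/2}<0.
$$
By symmetry, the sequence is slice convergent at no point with $\xi_1\ne0$.
\end{exe}

\section{Supporting sets and the Kadec topology}
Let $\K$ be the family of nonempty convex weak$^*$ compact subsets of $X^*$.

\begin{defn}
A set $K\in\K$ \textit{supports} $g\in\LSC(X)$ at $y\in\dom g$ if
$$
g(y+v)\ge g(y)+\min_{p\in K}\la p,v\ra\quad\mbox{for all $v$ near $0$.}
$$
\end{defn}
This is a variant of the lower concave approximations of \cite{DR95}.
If $K$ supports $g$ at $y$, so does every larger member of $\K$.
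The minimum of $\la\cdot,v\ra$ over $\{p:N^*(p-x^*)\le\sigma\}$ is
$\la x^*,v\ra-\sigma N(v)$, which gives the link with slopes:

\begin{fact}\label{slopes}
If $|\nabla(g-x^*)|_N(y)<\sigma$, then $\{p:N^*(p-x^*)\le\sigma\}$ supports $g$
at $y$. If this ball supports $g$ at $y$, then $|\nabla(g-x^*)|_N(y)\le\sigma$.
\end{fact}

The \textit{Kadec topology} $\tau$ is the coarsest topology on $X^*$ that is
finer than the weak$^*$ topology and makes the given dual norm continuous.
For $p\in X^*$, $E\Subset X$ and $\eta>0$, put
$$
W(p,E,\eta):=\{q\in X^* : \|q\|\le\|p\|+\eta,\ \|(q-p)|_E\|\le\eta\}\in\K.
$$
These sets form a base of $\tau$-neighborhoods of $p$. Indeed, if $E$ contains
a unit vector $a$ with $\la p,a\ra\ge\|p\|-\eta$, then $\|q\|\ge\|p\|-2\eta$ on
$W(p,E,\eta)$. Since they are bounded, $\tau$ is first countable when $X$ is
separable. Note that
\begin{equation}\label{Wincl}
q\in W(p,E,\eta)\ \imp\ q+\eps B^*\subset W(q,E,\eps)\subset W(p,E,\eta+\eps).
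\end{equation}
We call $p$ a \textit{Kadec point} if every norm neighborhood of $p$ is a
$\tau$-neighborhood. The dual norm is \textit{weak$^*$ Kadec} if the weak$^*$
and norm topologies agree on the unit sphere of $X^*$; by normalization, this
means that $\tau$ is the norm topology.

The aim of this section is to replace a supporting set by a $\tau$-small one,
at the cost of moving the base point. The first step uses the classical
principle that a function becomes smoother when its conjugate is made more
convex.

\begin{lem}\label{shrink}
Let $K\in\K$ support $f$ at $x$, let $E\Subset X$ and $\eps>0$. There are
$y\in A_\eps(f,x)$ and $L\in\K$ such that $L\subset K$, the set $L+\eps B^*$
supports $f$ at $y$, and $L\subset W(p,E,\eps)$ for every $p\in L$.
\end{lem}
\pf
We may assume that $x=0$ and $f(0)=0$. Let $|\cdot|$ be a Euclidean norm on
$E^*$ that dominates the dual norm, and put $\Theta(p):=\|p\|^2+|\,p|_E\,|^2$.
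This function is convex and weak$^*$ lsc, and
\begin{equation}\label{midpoint}
\Theta\Big(\frac{p+q}2\Big)\le\frac{\Theta(p)+\Theta(q)}2
-\frac{(\|p\|-\|q\|)^2+\|(p-q)|_E\|^2}4.
\end{equation}
Let $R:=\sup_K\|\cdot\|$ and $M:=\sup_K\Theta$. For $t\ge0$, define
$$
h_t(v):=\min_{p\in K}\big(\la p,v\ra+t\Theta(p)\big).
$$
Then $h_t$ is $R$-Lipschitz and $h_0\le h_t\le h_0+tM$. Choose $\rho>0$ with
$f\ge h_0$ on $B_\rho(0)$. On this ball $f-h_t\ge-tM$, while $(f-h_t)(0)\le0$.
Ekeland's principle, applied to $f-h_t$ from $0$ with constant $\eps$, gives
$y\in B_\rho(0)$ such that $\|y\|\le tM/\eps$, $f(y)\le h_t(y)$ and
\begin{equation}\label{ek1}
f(y+v)-f(y)\ge h_t(y+v)-h_t(y)-\eps\|v\|\quad\mbox{if }y+v\in B_\rho(0).
\end{equation}
As $h_0(y)\le f(y)\le h_0(y)+tM$, we have $|f(y)|\le R\|y\|+tM$. We can
therefore fix $t>0$ so small that $\|y\|<\rho$ and $y\in A_\eps(f,0)$.

Now let
$$
L:=\{p\in K : \la p,y\ra+t\Theta(p)\le h_t(y)+t\eps^2/4\}\in\K.
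$$
For $p,q\in L$, the value of $\la\cdot,y\ra+t\Theta$ at $(p+q)/2$ is at least
$h_t(y)$. By \eqref{midpoint}, it follows that
$(\|p\|-\|q\|)^2+\|(p-q)|_E\|^2\le\eps^2$, so $q\in W(p,E,\eps)$.

Finally, let $v$ be small and let $p\in K$ attain the minimum in $h_t(y+v)$.
Then
$$
h_t(y)\le\la p,y\ra+t\Theta(p)=h_t(y+v)-\la p,v\ra\le h_t(y)+2R\|v\|.
$$
Thus $h_t(y+v)-h_t(y)\ge\la p,v\ra$, and $p\in L$ provided that
$2R\|v\|\le t\eps^2/4$. In view of \eqref{ek1}, $L+\eps B^*$ supports $f$ at $y$.
\finpf

The sets of $\K$ need not be $\tau$-compact, so we cannot choose in advance a
pair $(E,\eta)$ that suits all their points. We overcome this by iterating
the lemma.

\begin{theorem}\label{localize}
Let $K\in\K$ support $f$ at $x$, let $\eps>0$, and let $U$ be a $\tau$-open set
containing $K+\eps B^*$. There are $y\in A_\eps(f,x)$, $p\in X^*$, $E\Subset X$
and $\eta>0$ such that $W(p,E,\eta)$ supports $f$ at $y$ and
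$W(p,E,2\eta)\subset U$.
\end{theorem}
\pf
Put $\eps_j:=2^{-j-1}\eps$, $y_0:=x$ and $K_0:=K$. By Lemma \ref{shrink} with
$E=\{0\}$, we find successively, for $j\ge1$, points
$y_j\in A_{\eps_j}(f,y_{j-1})$ and sets $L_j\in\K$ with $L_j\subset K_{j-1}$,
such that $K_j:=L_j+\eps_jB^*$ supports $f$ at $y_j$ and the norm has
oscillation at most $\eps_j$ on $L_j$. Note that $y_j\in A_{\eps/2}(f,x)$.
The sets $C_j:=L_j+2\eps_jB^*$ are weak$^*$ compact and satisfy
$$
C_{j+1}=L_{j+1}+\eps_jB^*\subset K_j+\eps_jB^*=C_j,\qquad C_1\subset U.
$$
The oscillation of the norm on $C_j$ is at most $5\eps_j$.

We claim that there is a triple $(j,E,\eta)$ such that
\begin{equation}\label{claim}
W(p,E,2\eta)\subset U\quad\mbox{for every }p\in C_j.
\end{equation}
Otherwise, choose for each triple $i=(j,E,\eta)$ a point $p_i\in C_j$ with
$W(p_i,E,2\eta)\not\subset U$. Direct the triples by letting $j$ and $E$
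increase and $\eta$ decrease. A subnet of $(p_i)_i$ converges weak$^*$ to some
$\bar p\in\bigcap_jC_j$. Since $|\,\|p_i\|-\|\bar p\|\,|\le5\eps_j$, it also
converges for $\tau$. Choose $E_0$ and $\eta_0$ with
$W(\bar p,E_0,2\eta_0)\subset U$, and then $i=(j,E,\eta)$ with
$p_i\in W(\bar p,E_0,\eta_0)$, $E\supset E_0$ and $2\eta\le\eta_0$.
By \eqref{Wincl}, $W(p_i,E,2\eta)\subset U$, a contradiction.

Fix a triple satisfying \eqref{claim}, and apply Lemma \ref{shrink} to $K_j$ at
$y_j$, with the subspace $E$ and with $\eps':=\min\{\eps,\eta\}/2$. We obtain
$y\in A_\eps(f,x)$ and $L\subset K_j\subset C_j$ such that $L+\eps'B^*$ supports
$f$ at $y$. For any $p\in L$, this set is contained in $W(p,E,\eta)$, and
\eqref{claim} applies to $p$.
\finpf

\section{Stability of perturbed slopes}
Given a net $(f_n)_n$, a point $x\in\dom f$ and a real function $g$ that is
continuous near $x$, we put
$$
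\ups_N(x,g):=\sup_{\eps>0}\,\limsup_n\,
\inf\{|\nabla(f_n+g)|_N(y) : y\in A_\eps(f_n,x)\}.
$$
For a sequence, a diagonal argument shows that $\ups_N(x,g)\le\beta<\infty$ if
and only if there are $x_n\to x$ with $f_n(x_n)\to f(x)$ and
$\limsup_n|\nabla(f_n+g)|_N(x_n)\le\beta$.
We say that \textit{the $N$-slope of $f+g$ is stable at $x$} if
$\ups_N(x,g)\le|\nabla(f+g)|_N(x)$.

For $K\in\K$, $E\Subset X$ and $s\ge0$, define on $E\times[0,\infty)$
$$
\kappa_s(a,\ld):=\sup_{p\in K}\big(\ld\|p\|-\la p,a\ra\big)+s(\|a\|+\ld),
$$
and, for $\eps>0$, let
$$
K^{E,\eps}:=\{q\in X^* : \ld\|q\|-\la q,a\ra\le\kappa_\eps(a,\ld)
\mbox{ for all }a\in E,\ \ld\ge0\}.
$$
This set belongs to $\K$ and contains $K$. Testing with $\ld=0$ and with $a=0$,
we see that
\begin{equation}\label{hullW}
W(p,E,\eta)^{E,\eps}\subset W(p,E,\eta+\eps).
\end{equation}
The next proof extends the use of Ekeland's principle in \cite{GL03,Las18} by
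letting the center of the ball vary in $E$.

\begin{theorem}\label{transfer}
Assume that $(f_n)_n$ converges to $f$ to first order at $x$ along $V$, and that
$K\in\K$ supports $f$ at $x$. Let $E\Subset V$ and $\eps>0$. Then, eventually,
$K^{E,\eps}$ supports $f_n$ at some point of $A_\eps(f_n,x)$.
\end{theorem}
\pf
We may assume that $x=0$ and $f(0)=0$. Put $R:=\sup_K\|\cdot\|$ and
$C:=R+\eps$. For $s\le\eps$, the function $\kappa_s$ is sublinear,
nondecreasing in $\ld$, and $C$-Lipschitz for the norm $\|a\|+|\ld|$.

Choose $\rho>0$ such that the support inequality holds on $B_{4\rho}(0)$ and
\eqref{W1} holds, with $\eps/2$ in place of $\eps$, for $\|a\|,\ld\le2\rho$.
Let $a\in E$, $\|a\|\le\rho$ and $0<\ld\le2\rho$. For $0<\delta\le\rho$ we have
$f\ge-\kappa_0(a,\ld+\delta)$ on $B_{\ld+\delta}(a)$. Hence
$r_{B_\ld(a)}(f)\ge-\kappa_0(a,\ld)$, and so
\begin{equation}\label{lower}
\liminf_n\inf_{B_\ld(a)}f_n\ge-\kappa_{\eps/2}(a,\ld).
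\end{equation}
Equip $E\times X$ with the sum norm. On
$D:=\{(a,u)\in E\times X:\|a\|\le\rho,\ \|u\|\le\rho\}$, consider the lsc
functions
$$
G_n(a,u):=f_n(a+u)+\kappa_{\eps/2}(a,\|u\|).
$$

Let $0<\delta<\rho/2$, and let $P$ be a finite $\delta$-dense subset of
$E\cap B_\rho(0)$. Given $(a,u)\in D$, choose $a'\in P$ with
$\|a-a'\|\le\delta$ and an integer multiple $\ld$ of $\delta$ with
$\|u\|+\delta\le\ld\le\|u\|+2\delta$. Then $a+u\in B_\ld(a')$ and
$\kappa_{\eps/2}(a',\ld)\le\kappa_{\eps/2}(a,\|u\|)+3C\delta$.
Only finitely many balls $B_\ld(a')$ occur, so \eqref{lower} shows that,
eventually,
$$
\inf_DG_n\ge-(3C+1)\delta.
$$
By (i), there is also, eventually, a point $z_n\in A_\delta(f_n,0)$, and then
$G_n(0,z_n)\le(C+1)\delta$. Apply Ekeland's principle to $G_n$ from $(0,z_n)$
with constant $\eps/2$. The resulting point $(a_n,u_n)\in D$ satisfies
$$
\|a_n\|+\|u_n-z_n\|\le(8C+4)\delta/\eps,\qquad|G_n(a_n,u_n)|\le(3C+1)\delta.
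$$
Put $x_n:=a_n+u_n$. Both $\|a_n\|+\|u_n\|$ and $|f_n(x_n)|$ are thus bounded by
$\delta$ times a constant depending only on $C$ and $\eps$. We fix $\delta$ so
small that $(a_n,u_n)$ is interior to $D$ and $x_n\in A_\eps(f_n,0)$.
The function $(a,u)\mapsto\kappa_{\eps/2}(a,\|u\|)$ is subadditive, so the
minimality of $(a_n,u_n)$ yields
\begin{equation}\label{ek2}
f_n(x_n+a+u)\ge f_n(x_n)-\kappa_\eps(a,\|u\|)
\quad\mbox{for all small }(a,u)\in E\times X.
\end{equation}

It remains to put \eqref{ek2} in dual form. Define
$h(v):=\inf_{a\in E}\kappa_\eps(a,\|v-a\|)$. For any $p\in K$,
$$
\kappa_\eps(a,\|v-a\|)\ge\eps\|a\|-\la p,v\ra\ge\eps\|a\|-R\|v\|,
\qquad\kappa_\eps(0,\|v\|)=C\|v\|.
$$
Hence $h$ is finite and sublinear, $h\le C\|\cdot\|$, and the infimum is
attained at some $a$ with $\|a\|\le(C+R)\|v\|/\eps$. By \eqref{ek2},
$f_n(x_n+v)\ge f_n(x_n)-h(v)$ for all small $v$.
Given $v$, the Hahn--Banach theorem provides $q\in X^*$ with $-q\le h$ and
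$\la q,v\ra=-h(v)$. In particular,
$-\la q,a+u\ra\le\kappa_\eps(a,\|u\|)$ for all $a\in E$ and $u\in X$. Taking the
supremum over $\|u\|=\ld$, we get $q\in K^{E,\eps}$. Therefore $K^{E,\eps}$
supports $f_n$ at $x_n$.
\finpf

Part (a) of the following corollary contains \cite[Theorem 5.1]{Las18}.

\begin{cor}\label{pointwise}
{\rm (a)} If $(f_n)_n$ converges to $f$ to first order at $x$ along $\{0\}$,
then the slope of $f$ is stable at $x$.
\smallbreak
{\rm (b)} If $X=X^*$ is a Hilbert space and $(f_n)_n$ converges to $f$ to first
order at $x$ along the line $\R x^*$, then the slope of $f-x^*$ is stable at $x$.
\end{cor}
\pf
For (a), use Fact \ref{slopes} and
$(\sigma B^*)^{\{0\},\eps}=(\sigma+\eps)B^*$.
For (b), let $\sigma>|\nabla(f-x^*)|(x)$, $K:=x^*+\sigma B^*$ and $E:=\R x^*$.
From $2\ld\|p\|\le\ld^2+\|p\|^2$ we get
$2\kappa_0(x^*,\ld)\le\ld^2+\sigma^2-\|x^*\|^2$. If $q\in K^{E,\eps}$, then
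$\|q\|\le\|x^*\|+\sigma+\eps$, and the choice $a=x^*$, $\ld=\|q\|$ gives
$$
\|q-x^*\|^2\le\sigma^2+2\eps(2\|x^*\|+\sigma+\eps).
$$
We conclude by Theorem \ref{transfer} and Fact \ref{slopes}, letting $\eps\to0$.
\finpf

In a general space, we first move the base point by means of
Theorem \ref{localize}.

\begin{prop}\label{open}
Assume that $(f_n)_n$ converges to $f$ to first order near $x$ and that
$|\nabla(f-x^*)|_N(x)<\sigma$. Let $U$ be a $\tau$-open set containing
$\{p:N^*(p-x^*)<\sigma\}$, and let $\eps>0$. There are $Q\in\K$ and $\gamma>0$
such that $Q+\gamma B^*\subset U$ and, eventually, $Q$ supports $f_n$ at some
point of $A_\eps(f_n,x)$.
\end{prop}
\pf
By Fact \ref{slopes}, $K:=\{p:N^*(p-x^*)\le\sigma'\}$ supports $f$ at $x$ for
some $\sigma'<\sigma$. Choose $\delta\in(0,\eps/2)$ such that
$K+\delta B^*\subset U$ and the net converges to first order at every point of
$A_\delta(f,x)$. Theorem \ref{localize} gives $y\in A_\delta(f,x)$ and a set
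$W(p,E,\eta)$ that supports $f$ at $y$, with $W(p,E,2\eta)\subset U$.
Put $Q:=W(p,E,3\eta/2)$ and $\gamma:=\eta/2$, so that $Q+\gamma B^*\subset U$.
Apply Theorem \ref{transfer} at $y$ with $\min\{\delta,\gamma\}$ in place of
$\eps$. By \eqref{hullW}, eventually $Q$ supports $f_n$ at a point of
$A_\delta(f_n,y)\subset A_\eps(f_n,x)$.
\finpf

We come to the main result. For $x^*\in X^*$ and $\sigma>0$, put
$$
\omega_N(x^*,\sigma):=\sup_{N^*(p-x^*)<\sigma}\ \limsup_{q\to_\tau p}N^*(q-x^*),
$$
where $q=p$ is allowed in the upper limit. The topology $\tau$ and the
convergence of functions always refer to the given norm of $X$.

\begin{theorem}\label{main}
Let $X$ be a Banach space, $N$ an equivalent norm, $x^*\in X^*$ and $\sigma>0$.
\smallbreak
{\rm (a)} If $(f_n)_n$ converges to $f$ to first order near $x$, in particular
if it is Wijsman convergent to $f$, then
$$
|\nabla(f-x^*)|_N(x)<\sigma\quad\Longrightarrow\quad
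\ups_N(x,-x^*)\le\omega_N(x^*,\sigma).
$$

{\rm (b)} For every $\beta<\omega_N(x^*,\sigma)$, there is a net $(f_n)_n$ of
continuous linear functionals, Wijsman convergent to a continuous linear
functional $f$, such that $|\nabla(f-x^*)|_N<\sigma$ and
$|\nabla(f_n-x^*)|_N>\beta$ everywhere and for all $n$. If $X$ is separable,
the net can be taken to be a sequence.
\end{theorem}
\pf
(a) Let $\beta>\omega_N(x^*,\sigma)$, and let $U$ be the $\tau$-interior of
$\{q:N^*(q-x^*)\le\beta\}$. By the definition of $\omega_N$, the set $U$
contains every $p$ with $N^*(p-x^*)<\sigma$. Let $\eps>0$. By
Proposition \ref{open} and Fact \ref{slopes}, eventually
$|\nabla(f_n-x^*)|_N\le\beta$ at some point of $A_\eps(f_n,x)$.
Hence $\ups_N(x,-x^*)\le\beta$.

(b) There are $p$ with $N^*(p-x^*)<\sigma$ and a net $q_n\to_\tau p$ with
$N^*(q_n-x^*)>\beta$ for all $n$. It can be taken to be a sequence when $\tau$
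is first countable. By Example \ref{linear}, $f:=p$ and $f_n:=q_n$ have the
required properties.
\finpf

\begin{exe}
For the given norm, $\sigma\le\omega(x^*,\sigma)\le\sigma+2\|x^*\|$. The upper
value is what \cite[Theorem 5.1]{Las18} yields through the triangle inequality.
Both extremes occur.

1. If the dual norm is weak$^*$ Kadec, then $\omega_N(x^*,\sigma)=\sigma$ for all
$N$, $x^*$ and $\sigma$. This is the case for $c_0$ and whenever the dual norm
is locally uniformly rotund. Reflexive spaces and spaces with separable dual
admit such an equivalent norm \cite{DGZ93}.

2. Let $X=c$, the space of convergent sequences, let $e_n^*$ be the coordinate
functionals and $x^*$ the limit functional. For $0<s<\sigma$ we have
$(1+s)e_n^*\to_\tau(1+s)x^*$ and $\|(1+s)e_n^*-x^*\|=2+s$.
Thus $\omega(x^*,\sigma)=\sigma+2$.
\end{exe}

\begin{theorem}\label{kadec}
For a Banach space $X$, the following are equivalent:
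\smallbreak
{\rm (a)} The dual norm is weak$^*$ Kadec.
\smallbreak
{\rm (b)} Whenever $(f_n)_n$ converges to $f$ to first order near $x$, the
$N$-slope of $f+g$ is stable at $x$, for every equivalent norm $N$ and every
$g$ of class $C^1$ near $x$.
\smallbreak
{\rm (c)} Whenever $(f_n)_n$ is Wijsman convergent to $f$, the slope of $f+x^*$
is stable at every point of $\dom f$, for every $x^*\in X^*$.
\smallbreak
{\rm (d)} Whenever $(f_n)_n$ is Wijsman convergent to $f$, the $N$-slope of $f$
is stable at every point of $\dom f$, for every equivalent norm $N$.
\smallbreak\noindent
If $X$ is separable, nets can be replaced by sequences.
\end{theorem}
\pf
(a) $\imp$ (b). Put $x^*:=-g'(x)$. The Lipschitz constant of $g+x^*$ on
$B_\eps(x)$ tends to $0$ with $\eps$. Hence $\ups_N(x,g)=\ups_N(x,-x^*)$ and
$|\nabla(f+g)|_N(x)=|\nabla(f-x^*)|_N(x)$. Since $\omega_N(x^*,\sigma)=\sigma$
for all $\sigma>0$, Theorem \ref{main}(a) gives the conclusion.

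Clearly (b) implies (c) and (d). For the remaining implications, let
$q_n\to_\tau p$; we have to show that $\|q_n-p\|\to0$, and we may assume
$p\ne0$. By Example \ref{linear}, $(q_n)_n$ is Wijsman convergent to $p$.

(c) $\imp$ (a). With $x^*=-p$, stability means that $\limsup_n\|q_n-p\|\le0$.

(d) $\imp$ (a). Choose $a\in X$ with $\la p,a\ra=1$, and put
$$
N^*(q):=|\la q,a\ra|+\|q-\la q,a\ra p\|.
$$
This is a weak$^*$ lsc equivalent norm on $X^*$, hence the dual of an equivalent
norm $N$ on $X$. Stability means that $\limsup_nN^*(q_n)\le N^*(p)=1$. As
$\la q_n,a\ra\to1$, we obtain $\|q_n-p\|\to0$.

When $X$ is separable, $\tau$ is first countable and it suffices to consider
sequences $(q_n)_n$.
\finpf

\begin{exe}\label{limits}
The assumptions in Theorem \ref{kadec}(b) cannot be relaxed in any of the
following ways. Here $n\ge2$, and the dual norms are weak$^*$ Kadec.

1. \textit{Wijsman convergence at every point, with radii depending on the
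point, is not enough.} In $\ell^2$, let $f:=\delta_{\{0\}}$ and
$f_n:=\delta_{S_n}$, where $S_n$ is the segment $[0,e_1+e_n]$. Since $0\in S_n$
and $\liminf_nd_{S_n}(y)>0$ for $y\ne0$, the sequence is Wijsman convergent at
every point. The slope of $f-e_1$ at $0$ is $0$, while that of $f_n-e_1$ is
$1/\sqrt2$ on $S_n\setminus\{e_1+e_n\}$.

2. \textit{Convergence to first order at $x$ alone is not enough.}
Let $X=\ell^2\times\ell^2$ with the max norm, $x^*:=(4e_1,0)$,
$f:=x^*-\|\cdot\|$ and $f_n:=(4e_1+3e_n,0)\in X^*$. The functionals
$p_n:=(4e_1,e_n)$ majorize $f$. Both $p_n$ and $f_n$ have norm $5$ and converge
weak$^*$ to $x^*$. So (ii) holds for all balls, and (i) holds at $0$. Yet
$|\nabla(f-x^*)|(0)=1$ and $|\nabla(f_n-x^*)|\equiv3$.

3. \textit{The function $g$ cannot be merely convex and Lipschitz.}
In Example \ref{notslice}, take $g(x):=2|\xi_1|$. Then $f+g$ has a minimum at
$0$. But $|\nabla(f_n+g)|\ge1$ everywhere, as one sees by varying $\xi_1$ if
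$\xi_1\ne0$, and $\xi_n$ otherwise.
\end{exe}

\section{Stability of trustworthy subdifferentials}
As in \cite{Iof12,Las18}, let $\del$ assign a set $\del g(y)\subset X^*$ to each
$g\in\LSC(X)$ and $y\in\dom g$. We identify $\del g$ with its graph, and assume
that it is the subdifferential of convex analysis when $g$ is convex.
The operator $\del$ is \textit{trustworthy} on $X$ if it obeys the following rule:
\smallbreak\noindent
(R1) If $g\in\LSC(X)$, $\varphi$ is convex Lipschitz and $g+\varphi$ has a finite
local minimum at $w$, then there are sequences $(y_j,y_j^*)\in\del g$ and
$(z_j,z_j^*)\in\del\varphi$ with $y_j\to w$, $g(y_j)\to g(w)$, $z_j\to w$ and
$\|y_j^*+z_j^*\|\to0$.
\smallbreak\noindent
For instance, the Clarke subdifferential is trustworthy on every Banach space,
and the Fr\'echet subdifferential is trustworthy on Asplund spaces \cite{Iof12}.
In this section, $\del$ is trustworthy on $X$.

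\begin{lem}\label{trust}
Let $g\in\LSC(X)$, let $\varphi$ be convex Lipschitz, and let $K\in\K$ support
$g+\varphi$ at $w$. Then the conclusion of {\rm (R1)} holds with
$d_K(y_j^*+z_j^*)\to0$ in place of $\|y_j^*+z_j^*\|\to0$.
\end{lem}
\pf
The function $\psi(u):=\max_{p\in K}\la p,w-u\ra$ is convex Lipschitz, its
subgradients lie in $-K$, and $g+\varphi+\psi$ has a local minimum at $w$.
Apply (R1) to $g$ and $\varphi+\psi$, and use
$\del(\varphi+\psi)(z)=\del\varphi(z)+\del\psi(z)\subset\del\varphi(z)-K$.
\finpf

Let $f_n=g_n+\varphi_n$, with $g_n\in\LSC(X)$ and $\varphi_n$ convex Lipschitz,
and let $x\in\dom f$. Denote by $D_{n,\eps}$ the set of all sums $y^*+z^*$,
where $(y,y^*)\in\del g_n$ and $(z,z^*)\in\del\varphi_n$ satisfy
$$
y\in A_\eps(f_n,x),\qquad\|z-y\|<\eps,\qquad|\varphi_n(z)-\varphi_n(y)|<\eps.
$$

\begin{theorem}\label{subdiff}
{\rm (a)} Assume that $(f_n)_n$ converges to $f$ to first order at $x$ along $V$,
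and let $x^*\in\del_Ff(x)$. For every $E\Subset V$ and $\eps>0$, eventually
$D_{n,\eps}$ meets $W(x^*,E,\eps)$.
\smallbreak
{\rm (b)} Assume that $(f_n)_n$ converges to $f$ to first order near $x$, and let
$|\nabla(f-x^*)|_N(x)<\sigma$. For every $\tau$-open set $U$ containing
$\{p:N^*(p-x^*)<\sigma\}$ and every $\eps>0$, eventually $D_{n,\eps}$ meets $U$.
\end{theorem}
\pf
By Lemma \ref{trust}, if $Q\in\K$ supports $f_n$ at a point of $A_\eps(f_n,x)$,
then $D_{n,\eps}$ meets $Q+\gamma B^*$ for every $\gamma>0$. So (b) follows from
Proposition \ref{open}. In (a), the set $W(x^*,E,\eps/3)$ contains
$x^*+(\eps/3)B^*$, hence it supports $f$ at $x$. By Theorem \ref{transfer} and
\eqref{hullW}, we may eventually take $Q=W(x^*,E,2\eps/3)$, and then
$\gamma=\eps/3$.
\finpf

\begin{cor}\label{sequences}
Let the sequence $(g_n+\varphi_n)_n$ converge to $f$ to first order at $x$, and
let $x^*\in\del_Ff(x)$. Assume that $x^*$ is a Kadec point or that $X$ is
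separable. Then, for large $n$, there are $(y_n,y_n^*)\in\del g_n$ and
$(z_n,z_n^*)\in\del\varphi_n$ such that
$$
y_n\to x,\quad z_n\to x,\quad g_n(y_n)+\varphi_n(z_n)\to f(x),\quad
y_n^*+z_n^*\to_\tau x^*.
$$
If $x^*$ is a Kadec point, the last convergence holds in norm.
\end{cor}
\pf
In both cases $x^*$ has a decreasing base $(U_j)_{j\ge1}$ of
$\tau$-neighborhoods. By Theorem \ref{subdiff}(a), there are $n_1<n_2<\cdots$
such that $D_{n,1/j}$ meets $U_j$ for $n\ge n_j$. For $n_j\le n<n_{j+1}$, choose
$y_n^*+z_n^*$ in this intersection.
\finpf

Thus, when the dual norm is weak$^*$ Kadec, \cite[Theorem 6.3]{Las18} remains true
with Wijsman convergence in place of slice convergence. If $x^*$ is not a Kadec
point, norm stability at $x^*$ fails for a net of linear functionals, by
Example \ref{linear}.

We next prove a converse. Following the terminology of \cite{ADT05}, we call a
family $\mathcal F\subset\LSC(X)$ \textit{equi-subsmooth} on an open set $\Omega$
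if, for every $x\in\Omega$ and $\eps>0$, there is $\rho>0$ such that
\begin{equation}\label{subsmooth}
g(z)\ge g(y)+\la y^*,z-y\ra-\eps\|z-y\|
\end{equation}
for all $g\in\mathcal F$, $y,z\in B_\rho(x)$ and $y^*\in\del g(y)$. Every family of
convex functions is equi-subsmooth.

\begin{theorem}\label{converse}
Assume that the family consisting of $f$ and all the $f_n$ is equi-subsmooth on
$\Omega$. The following are equivalent:
\smallbreak
{\rm (a)} $(f_n)_n$ converges to $f$ to first order at every point of
$\Omega\cap\dom f$.
\smallbreak
{\rm (b)} For every $(x,p)\in\del f$ with $x\in\Omega$, every $\tau$-neighborhood
$U$ of $p$ and every $\eps>0$, eventually there is $y\in A_\eps(f_n,x)$ with
$\del f_n(y)\cap U\ne\emptyset$.
\end{theorem}
\pf
(a) $\imp$ (b). By \eqref{subsmooth}, $\del f(x)\subset\del_Ff(x)$ for
$x\in\Omega$. Apply Theorem \ref{subdiff}(a) with $\varphi_n=0$.

(b) $\imp$ (a). Fix $x\in\Omega\cap\dom f$ and $\eps>0$. Choose $\rho$ as in
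\eqref{subsmooth}, so small that $B_\rho(x)\subset\Omega$ and $f\ge f(x)-1$ on
$B_\rho(x)$.

For $m>1/\rho$, apply Ekeland's principle to $f$ on $B_\rho(x)$, from $x$ with
constant $m$. We get $w_m$ such that $\|w_m-x\|\le1/m$, $f(w_m)\le f(x)$ and
$mB^*$ supports $f$ at $w_m$. By lower semicontinuity, $f(w_m)\to f(x)$ as
$m\to\infty$. Lemma \ref{trust} then shows that every set $A_\delta(f,x)$
contains points at which $\del f$ is nonempty. Applying (b) at these points, we
obtain (i) at $x$.

Now let $B:=B_\ld(x+a)$, with $\ld>0$ and $t:=\|a\|+\ld\le\rho/4$, and let
$\gamma<r_B(f)$ be real. Choose $\delta>0$ with $f>\gamma$ on
$B_{\ld+\delta}(x+a)$, and then $m\ge1/t$ with $f(x)-1+m\delta>\gamma$. The
function $G:=f+md_B$ exceeds $\gamma$ on $B_\rho(x)$. Ekeland's principle, from
$x$ with constant $\eps$, gives $w\in B_\rho(x)$ with
$$
f(x)-1+md_B(w)\le G(w)\le G(x)\le f(x)+mt.
$$
Hence $d_B(w)\le2t$ and $\|w-x\|\le3t<\rho$, so $\eps B^*$ supports $G$ at $w$.
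By Lemma \ref{trust}, there are $(y,p)\in\del f$ and $(z,z^*)\in\del(md_B)$ with
$$
\|p+z^*\|\le2\eps,\qquad\|y-x\|<4t,\qquad f(y)+md_B(z)-m\|y-z\|>\gamma.
$$
We have $\|z^*\|\le m$ and, for $b\in B$, $\la z^*,b-z\ra\le-md_B(z)$ and
$\|b-y\|\le5t$. Therefore
\begin{equation}\label{tangent}
f(y)+\inf_{b\in B}\la p,b-y\ra>\gamma-10\eps t.
\end{equation}
The infimum equals $\la p,x+a-y\ra-\ld\|p\|$. It is a continuous function of
$(y,p)\in X\times(X^*,\tau)$, because each $p$ has a bounded
$\tau$-neighborhood. So, by (b), eventually there is $(y_n,q_n)\in\del f_n$ such
that $\|y_n-x\|<4t$ and \eqref{tangent} holds with $f_n,y_n,q_n$ in place of
$f,y,p$. By \eqref{subsmooth}, $f_n\ge\gamma-15\eps t$ on $B$. This proves
\eqref{W1} with $15\eps$ in place of $\eps$.
\finpf

Theorem \ref{converse} is a Wijsman counterpart of the theorem of Attouch and
Beer \cite{AB93} on slice convergence of convex functions, whose tangent-minorant
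argument is adapted in (b) $\imp$ (a). Other nonconvex versions of Attouch's
theorem are given in \cite{LPT95,Zol94}, and weak$^*$ convergence of subgradients
of convex functions is considered in \cite{Zag05}.

\section{Subdifferential sum rules}
Let $g_1,\ldots,g_k\in\LSC(X)$ and $f:=\sum g_i$. The family
$\{g_1,\ldots,g_k\}$ is \textit{decouplable on a ball $B$} if
\begin{equation}\label{decouple}
r_B(f)\le\sup_{\delta>0}\,\inf\Big\{\sum g_i(x_i) : x_i\in B,\
\diam(x_1,\ldots,x_k)\le\delta\Big\}.
\end{equation}
It is \textit{decouplable near $\xb$} if this holds for all balls contained in
some neighborhood of $\xb$. The sum rule for Fr\'echet subgradients in
\cite{Jul03} and \cite[Theorem 7.2]{Las18} assumes instead that the family is
\textit{$X^*$-decouplable at $\xb$}: for every $x^*\in X^*$, the family
$\{g_1,\ldots,g_k,x^*\}$ is decouplable on all small balls centered at $\xb$.

Equip $X^k$ with the max norm, let $\Delta$ be its diagonal, and put
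$F(x_1,\ldots,x_k):=\sum g_i(x_i)$. As in \cite{Las18}, we assume that $\del$ is
trustworthy on $X^k$ and that
$\del F(x_1,\ldots,x_k)\subset\del g_1(x_1)\times\cdots\times\del g_k(x_k)$, and
we treat the sum rule as a stability result for the sequence $F+nd_\Delta$.

\begin{theorem}\label{sum}
Let $\{g_1,\ldots,g_k\}$ be decouplable near $\xb\in\dom f$, and let
$x^*\in\del_Ff(\xb)$. For every $\tau$-neighborhood $U$ of $x^*$ and every
$\eps>0$, there are $(x_i,x_i^*)\in\del g_i$, $i=1,\ldots,k$, such that
$\sum x_i^*\in U$ and
$$
\|x_i-\xb\|<\eps,\qquad|g_i(x_i)-g_i(\xb)|<\eps,\qquad
\diam(x_1,\ldots,x_k)\,\|x_i^*\|<\eps.
$$
If the dual norm is weak$^*$ Kadec, one can take $U=x^*+\eps B^*$.
\end{theorem}
\pf
Write $\hat y:=(y,\ldots,y)$ for $y\in X$, and let $\hat x:=(\xb,\ldots,\xb)$.
We first check that $F_n:=F+nd_\Delta$ converges to $F_\Delta:=F+\delta_\Delta$
to first order at $\hat x$ along $\Delta$. Condition (i) holds since
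$F_n(\hat x)=F_\Delta(\hat x)$. Let $B=B_\ld(y)$ be a ball near $\xb$ on which
\eqref{decouple} holds and the $g_i$ are bounded below. Then
$B_\ld(\hat y)=B^k$ and $r_{B^k}(F_\Delta)=r_B(f)$. Given a real
$\gamma<r_B(f)$, there is $\delta>0$ such that $F>\gamma$ at the points of $B^k$
with $\diam(x_1,\ldots,x_k)\le\delta$. At the other points $d_\Delta\ge\delta/2$.
So $F_n>\gamma$ on $B^k$ for large $n$, and \eqref{W1} holds with no error term.

The functional $\hat p:=(x^*,0,\ldots,0)$ has norm $\|x^*\|$ and belongs to
$\del_FF_\Delta(\hat x)$. Choose $E\Subset X$ and $\eta>0$ with
$W(x^*,E,\eta)\subset U$, and put $\hat E:=\{\hat a:a\in E\}$. By
Theorem \ref{subdiff}(a), there are $n\ge1$, a point
$u=(x_1,\ldots,x_k)\in A_\eta(F_n,\hat x)$, a subgradient
$u^*=(x_1^*,\ldots,x_k^*)\in\del F(u)$ and a subgradient $w^*$ of $nd_\Delta$
such that
$$
u^*+w^*\in W(\hat p,\hat E,\eta).
$$
Here $x_i^*\in\del g_i(x_i)$, $\|w^*\|\le n$, and $w^*$ vanishes on $\Delta$.
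Restricting to $\Delta$, which is isometric to $X$, we get
$\sum x_i^*\in W(x^*,E,\eta)\subset U$.

Put $\mu:=\max_i\big(g_i(\xb)-\inf_{B_\eta(\xb)}g_i\big)$, which tends to $0$
with $\eta$. We have $\|x_i-\xb\|<\eta$, $g_i(x_i)-g_i(\xb)\ge-\mu$ and
$$
\sum\big(g_i(x_i)-g_i(\xb)\big)+nd_\Delta(u)<\eta.
$$
Hence $|g_i(x_i)-g_i(\xb)|$ and $nd_\Delta(u)$ are at most $\eta+k\mu$. Since
$\|x_i^*\|\le n+\|x^*\|+\eta$ and $\diam(x_1,\ldots,x_k)\le2d_\Delta(u)$, it
follows that
$$
\diam(x_1,\ldots,x_k)\,\|x_i^*\|\le2(1+\|x^*\|+\eta)(\eta+k\mu).
$$
It remains to take $\eta$ small enough.
\finpf

\begin{exe}
1. \textit{A pair in $\ell^2$ that is decouplable on every ball but not
$X^*$-decouplable at $0$.} Let $s$ range over $\{4^{-m}:m\ge1\}$ and $j$ over the
integers $\ge2$. Put $S:=\{0\}\cup\{2se_1\}_s$ and
$$
S_1:=S\cup\{s(e_1+e_j)\}_{s,j},\qquad
S_2:=S\cup\{s(e_1+(1+1/j)e_j)\}_{s,j}.
$$
These sets are closed and $S_1\cap S_2=S$. Let $g_i:=\delta_{S_i}$.
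If the right-hand side of \eqref{decouple} is finite for $B=B_\ld(w)$, then some
sequence in $S_1\cap B$ has distance to $S_2$ tending to $0$. Either it clusters
at a point of $S\cap B$, or $B$ contains $s(e_1+e_j)$ for one $s$ and infinitely
many $j$. In the second case,
$$
\ld^2\ge\|w-se_1\|^2+s^2=\tfrac12\big(\|w\|^2+\|w-2se_1\|^2\big),
$$
so again $B$ meets $S$, and \eqref{decouple} holds. For the family
$\{g_1,g_2,-e_1\}$ on $B_{3s/2}(0)$, however, the left-hand side of
\eqref{decouple} is $-s/2$ and the right-hand side is at most $-s$.

2. \textit{In $c$, the topology $\tau$ cannot be replaced by the norm topology.}
Let $g_1:=\delta_Y$ and $g_2:=\delta_Z$, where
$$
Y:=\{(\xi_j)_j:\xi_{2j-1}=\xi_{2j}\ \forall j\ge1\},\quad
Z:=\{(\xi_j)_j:\xi_1=0,\ \xi_{2j}=\xi_{2j+1}\ \forall j\ge1\}.
$$
Then $Y\cap Z=\{0\}$. If $(\xi_j)_j\in Y$ is within $\delta$ of a point of $Z$,
then $|\xi_j|\le j\delta$ for all $j$. A ball that contains such points for
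every $\delta$ therefore contains $0$, so the pair is decouplable on every ball.
The limit functional $x^*$ belongs to $\del_Ff(0)=X^*$, and the subgradients of
$g_1$ and $g_2$ lie in $Y^\perp$ and $Z^\perp$. Let $u_j\in c$ be the indicator
sequence of $\{j,j+1,\ldots\}$. It lies in $Y$ for odd $j$ and in $Z$ for even
$j$, and $\la q,u_j\ra$ converges for every $q\in c^*$. Hence
$\la q,u_j\ra\to0$ for $q\in Y^\perp+Z^\perp$. As $\la x^*,u_j\ra=1$, we get
$\|q-x^*\|\ge1$ for all such $q$.
\end{exe}

Sum rules under other weakened decoupling conditions are proved in
\cite{FKM24,HKL24}.

{\small
\begin{thebibliography}{99}

\bibitem{AB93}
H. Attouch and G. Beer, On the convergence of subdifferentials of convex
functions, \textit{Arch. Math.} 60 (1993), 389--400.

\bibitem{ADT05}
D. Aussel, A. Daniilidis and L. Thibault, Subsmooth sets: functional
characterizations and related concepts, \textit{Trans. Amer. Math. Soc.} 357
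(2005), 1275--1301.

\bibitem{BV94}
J. M. Borwein and J. Vanderwerff, Dual Kadec--Klee norms and the relationships
between Wijsman, slice, and Mosco convergence, \textit{Michigan Math. J.} 41
(1994), 371--387.

\bibitem{DST23}
A. Daniilidis, D. Salas and S. Tapia-Garc\'{\i}a, A slope generalization of
Attouch theorem, arXiv:2311.10849.

\bibitem{DMT80}
E. De Giorgi, A. Marino and M. Tosques, Problemi di evoluzione in spazi metrici
e curve di massima pendenza, \textit{Atti Accad. Naz. Lincei Rend. Cl. Sci. Fis.
Mat. Natur.} 68 (1980), 180--187.

\bibitem{DR95}
V. F. Demyanov and A. M. Rubinov, \textit{Constructive Nonsmooth Analysis},
Peter Lang, Frankfurt, 1995.

\bibitem{DGZ93}
R. Deville, G. Godefroy and V. Zizler, \textit{Smoothness and Renormings in
Banach Spaces}, Longman, Harlow, 1993.

\bibitem{Eke74}
I. Ekeland, On the variational principle, \textit{J. Math. Anal. Appl.} 47
(1974), 324--353.

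\bibitem{FKM24}
M. Fabian, A. Y. Kruger and P. Mehlitz, Fuzzy multiplier, sum and intersection
rules in non-Lipschitzian settings: decoupling approach revisited,
\textit{J. Math. Anal. Appl.} 532 (2024).

\bibitem{GL03}
M. Geoffroy and M. Lassonde, Stability of slopes and subdifferentials,
\textit{Set-Valued Anal.} 11 (2003), 257--271.

\bibitem{HKL24}
A. Hantoute, A. Y. Kruger and M. A. L\'opez, Optimality conditions and
subdifferential calculus for infinite sums of functions, arXiv:2409.00573.

\bibitem{Iof12}
A. D. Ioffe, On the theory of subdifferentials, \textit{Adv. Nonlinear Anal.} 1
(2012), 47--120.

\bibitem{Jul03}
F. Jules, Sur la somme de sous-diff\'erentiels de fonctions semi-continues
inf\'erieurement, \textit{Dissertationes Math.} 423 (2003).

\bibitem{Las18}
M. Lassonde, Subdifferential stability and subdifferential sum rules,
arXiv:1812.11464.

\bibitem{LPT95}
A. B. Levy, R. Poliquin and L. Thibault, Partial extensions of Attouch's theorem
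with applications to proto-derivatives of subgradient mappings,
\textit{Trans. Amer. Math. Soc.} 347 (1995), 1269--1294.

\bibitem{MS26}
M. Muratori and G. Savar\'e, Gradient flows and Evolution Variational
Inequalities in metric spaces. II: Variational convergence, arXiv:2612.15092.

\bibitem{PTZ25}
P. P\'erez-Aros, L. Thibault and D. Zagrodny, Convergence of slopes in Asplund
spaces, \textit{J. Convex Anal.} 32 (2025), 661--680.

\bibitem{PTZ26}
P. P\'erez-Aros, L. Thibault and D. Zagrodny, Convergence of subdifferentials
versus convergence of slopes, \textit{J. Convex Anal.} 33 (2026), 1013--1048.

\bibitem{Zag05}
D. Zagrodny, On the weak$^*$ convergence of subdifferentials of convex
functions, \textit{J. Convex Anal.} 12 (2005), 213--219.

\bibitem{Zol94}
T. Zolezzi, Convergence of generalized gradients, \textit{Set-Valued Anal.} 2
(1994), 381--393.

\end{thebibliography}
}
\end{document}
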